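# When Is the Even Split Optimal? Mirror Statistics and the Gaussian Correlation Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror statistics control the false discovery rate by cutting the sample in two, and Guo, Lin and Liu (2026) proposed to tune the cut to a prior by optimal stopping. We ask for which priors there is anything to tune. In the many normal-means model, we show that the even split dominates all fixed splits if and only if every sublevel set of the marginal likelihood ratio has Gaussian barycenter zero. This covers all symmetric priors in every dimension. Dominance means that any mirror statistic on another split can be replaced by an even-split statistic with the same null law and a stochastically larger non-null law. For statistics computed feature by feature, this gives stochastically more true discoveries, for any number of features and at every FDR level. When coordinates may be split in different ratios, dominance for symmetric priors is equivalent to the Gaussian correlation inequality. For rotation-invariant priors in dimension $d$, no stopping rule improves on the even split by more than $\pi/(2d)$ in any tail probability, and the order $1/d$ is sharp.

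**Keywords:** data-splitting, mirror statistic, comparison of experiments, Gaussian correlation inequality, optimal stopping

## 1 Introduction

A selection rule applied to $p$ features returns a set $\widehat S$. If $S_0$ denotes the null features, its false discovery rate (Benjamini and Hochberg, 1995) is
$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat S\cap S_0|}{|\widehat S|\vee1}.$$
One way to control it is to compute statistics $M=(M_1,\dots,M_p)$ that are symmetric about zero for null features, and to select
$$\widehat S_q(M)=\bigcup\Big\{\{j:M_j>s\}\ :\ s>0,\ \ c+\#\{j:M_j<-s\}\le q\,\#\{j:M_j>s\}\Big\}.\tag{1}$$
This is SeqStep for $c=0$ and SeqStep+ for $c=1$, and our results hold for both. For independent statistics, SeqStep+ has FDR at most $q$ (Barber and Candès, 2015).

### 1.1 Choosing the split ratio

Dai et al. (2023) obtain such *mirror statistics* by comparing estimates from two halves of the sample. Guo et al. (2026) derive the Bayes-optimal mirror statistic for a given split. Their procedure PRADAS then chooses the split ratio by a stopping time that maximizes a reward. In their simulations the even split does well under a two-sided prior and less well under a one-sided prior. This suggests a question: **for which priors is the even split optimal, and how much can stopping add?**

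The choice of ratio has been studied for other procedures since Cox (1975). Recently, Chakraborty et al. (2026) derived an asymptotically optimal proportion for a point prior in a multivariate means model, and Gui et al. (2026) used optimal stopping under family-wise error control. The latter point out that optimality for the PRADAS reward does not by itself imply optimal power at a given FDR level.

### 1.2 Comparing the power of mirror statistics

Most optimality results fix the split, or the knockoff construction, and optimize the statistic (Dai et al., 2023; Spector and Fithian, 2022; Guo et al., 2026). The result closest to ours is that of Ke et al. (2024). For an orthogonal design, they compute the Rare/Weak error exponents of the signed-maximum and difference statistics when each variable has correlation $a$ with its knockoff, and find that $a=0$ is best. Their experiment is our one-dimensional model with split ratio $(1+a)/2$. We replace this comparison of exponents for two statistics by an exact comparison of distributions for all statistics, in any dimension.

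### 1.3 Our contribution

- *A criterion for comparing splits.* One split dominates another if, under the null, the likelihood ratios of the data and of their mirror image are less positively dependent (Theorem 2.1). Dominance implies an exact finite-sample comparison of discoveries (Proposition 2.1).
- *Optimality of the even split.* We characterize the priors for which the even split dominates all fixed splits (Theorem 3.1). The proof uses the Gaussian correlation inequality of Royen (2014), in the centered form of Nakamura and Tsuji (2025). Conversely, the conclusion implies Royen's inequality (Theorem 3.2).
- *The value of optional stopping.* For rotation-invariant priors, the largest possible gain from stopping is of exact order $1/d$ (Theorem 4.1).

Our notion of dominance is modeled on Blackwell (1953). The proof of the criterion combines duality in the manner of Strassen (1965), a lattice argument of Topkis (1978), and quadrant dependence (Lehmann, 1966; Tchen, 1980). For other uses of Royen's inequality in high-dimensional testing, see Jin et al. (2026).

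### 1.4 Notation and outline

We write $S_1$ for the non-null features, $\gamma$ for the standard Gaussian measure, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\sigma$ for the sigmoid function. Section 2 sets up the comparison, Section 3 treats fixed splits, and Section 4 treats stopping rules. Proofs are in Appendix A.

## 2 Comparing Splitting Schemes

### 2.1 The model and the dominance order

Feature $j$ has an effect $\mu_j\in\mathbb R^d$, and we observe
$$B_j(t)=t\mu_j+W_j(t),\qquad 0\le t\le1,$$
where the $W_j$ are independent standard Brownian motions. At times $i/n$, these are the rescaled partial sums of $n$ Gaussian observations. This is therefore the many normal-means model of Guo et al. (2026, Section 5.1), without rounding of the ratio. The effects are i.i.d. from $\pi_0\delta_0+\pi_1F$, where $\pi_1=1-\pi_0>0$ and the *slab* $F$ has no atom at zero.

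Consider one feature and drop the index. We write $\mathbb P_\mu$, $\mathbb P_F$ and $\mathbb P=\pi_0\mathbb P_0+\pi_1\mathbb P_F$ for its law under a fixed effect, the slab and the prior. A *seed* is any variable independent of $(\mu,B)$. A *splitting scheme* cuts the path into two parts with total increments $S^{(1)}$ and $S^{(2)}$, in one of the following ways.

**Example 2.1 (Fixed ratio).** $S^{(1)}=B(t)$ and $S^{(2)}=B(1)-B(t)$ for some $t\in(0,1)$. The *even split* is $t=1/2$.

**Example 2.2 (Coordinatewise split).** In some orthonormal basis, coordinate $i$ is cut at its own deterministic time $t_i\in[0,1]$. For instance, some outcomes may be used wholly for exploration and the others wholly for confirmation.

**Example 2.3 (Stopped split).** The path is cut at a stopping time $\tau$ that takes finitely many values in $(0,1)$ and may depend on a seed.

Let $D^{(1)}$ consist of the first part of the path and the seed. A *mirror statistic* is a real function $M=g(D^{(1)},S^{(2)})$ that is odd in $S^{(2)}$. This is the general class of Guo et al. for the sign-flip mirror. For the law of a single statistic, the data of the other features count as part of the seed. We call $M_1,\dots,M_p$ *local* if each uses only its own path and its own independent seed.

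Put
$$Z=S^{(1)}+S^{(2)},\qquad \widetilde Z=S^{(1)}-S^{(2)},\qquad L(z)=\int e^{\langle\mu,z\rangle-\|\mu\|^2/2}\,F(d\mu).$$
For every scheme,
$$(Z,\widetilde Z,M)\overset{d}{=}(\widetilde Z,Z,-M)\ \text{ under }\mathbb P_0,\qquad\quad \frac{d\mathbb P_F}{d\mathbb P_0}=L(Z).\tag{2}$$
The function $L$ is convex, real analytic and nonconstant, so $L(Z)$ has a continuous distribution. With $m=\pi_0+\pi_1L$, the Bayes-optimal mirror statistic is
$$M^\star=\log\{m(Z)/m(\widetilde Z)\}.$$
The default reward of PRADAS is $\mathbb E\,\sigma(|M^\star|)$.

**Definition 2.1.** A scheme $\mathcal S'$ *dominates* $\mathcal S$ *up to $\varepsilon$* if, for every mirror statistic $M$ of $\mathcal S$, some mirror statistic $M'$ of $\mathcal S'$ has the same null law and satisfies
$$\mathbb P_F(M'>s)\ \ge\ \mathbb P_F(M>s)-\varepsilon\qquad\text{for all }s\in\mathbb R.\tag{3}$$
When $\varepsilon=0$ we say that $\mathcal S'$ *dominates* $\mathcal S$.

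The definition involves no FDR level, no reward and no null proportion. It has the following consequences.

**Proposition 2.1.** *Suppose that $\mathcal S'$ dominates $\mathcal S$.*

*(i) Let $M$ be local statistics of $\mathcal S$, for any $p$. There are local statistics $M'$ of $\mathcal S'$, and a coupling of the two experiments with a common $S_0$, such that almost surely*
$$\widehat S_q(M)\subseteq\widehat S_q(M')\qquad\text{for all }q\in(0,1).$$

*(ii) Suppose that $\mathcal S$ is a deterministic split, and let each $M_j$ use the first parts of all the features. For $0<q<q+\eta<1$, there are local statistics $M'$ of $\mathcal S'$ with*
$$\mathbb E|\widehat S_{q+\eta}(M')\cap S_1|\ \ge\ \mathbb E|\widehat S_q(M)\cap S_1|-C\sqrt p/\eta,$$
*where $C$ is a universal constant.*

*(iii) For every convex nondecreasing $\varphi$ on $[1/2,1)$, the reward $\mathbb E\,\varphi(\sigma(|M^\star|))$ is at least as large under $\mathcal S'$ as under $\mathcal S$.*

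In (i), both procedures have FDR at most $q$ when $c=1$, and the second makes stochastically more true discoveries. Part (ii) covers statistics that learn a working prior from the first part of the data.

### 2.2 A criterion via quadrant dependence

**Theorem 2.1.** *Let $h:\mathbb R^d\to[0,\infty)$, $U=h(Z)$ and $\widetilde U=h(\widetilde Z)$, and suppose that $\bar G(u)=\mathbb P_0(U>u)$ is continuous on $\mathbb R$. Let $\{F_\theta\}$ be a family of slabs whose likelihood ratios are $\ell_\theta\circ h$, with each $\ell_\theta$ continuous, nonnegative and nondecreasing.*

*Let $Q$ and $Q'$ be the null laws of $(U,\widetilde U)$ under an arbitrary scheme $\mathcal S$ and a fixed-ratio scheme $\mathcal S'$. Suppose that, for some $\varepsilon\ge0$ and all $u,v\ge0$,*
$$Q(U>u,\widetilde U>v)\ \ge\ Q'(U>u,\widetilde U>v)-\varepsilon\{\bar G(u)+\bar G(v)\}.\tag{4}$$
*Then $\mathcal S'$ dominates $\mathcal S$ up to $\varepsilon$ for every $F_\theta$. The statistic $M'$ can be taken to be a function of $(U,\widetilde U)$ and a uniform seed, and to be the same for all $\theta$.*

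To see the idea, take $u<u'$ and $v<v'$, and move a little null mass from $(u,v)$ and $(u',v')$ to $(u',v)$ and $(u,v')$. The moved mass carries two values of $M$. Assign the larger one to $(u',v)$. The null law of $M$ is unchanged, and its non-null law can only increase.

## 3 Optimality of the Even Split

### 3.1 Balanced priors

**Definition 3.1.** The slab $F$ is *balanced* if $\mathbb E_0[Z\,\mathbf 1\{L(Z)\le u\}]=0$ for every $u>0$.

**Example 3.1.** If $F$ is invariant under a group of orthogonal maps with no common nonzero fixed vector, then $F$ is balanced, because the expectation above is fixed by the group. This includes every slab symmetric under $\mu\mapsto-\mu$. It also includes every exchangeable prior on the contrasts among $k$ treatments, such as the asymmetric prior that raises one of $k\ge3$ treatments chosen at random.

**Example 3.2.** For $d=1$, balanced means symmetric. Indeed, the sublevel sets of $L$ are intervals, and a nondegenerate interval has Gaussian barycenter zero only if it is symmetric. So $L$ is even, which forces $F$ to be symmetric. In particular, having mean zero is not enough.

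Write $\mathcal R(t)=\mathbb E\,\sigma(|M^\star|)$ for the default reward at the fixed ratio $t$.

**Theorem 3.1.** *The following are equivalent.*

*(a) $F$ is balanced.*

*(b) The even split dominates every coordinatewise split.*

*(c) The even split dominates every fixed ratio.*

*(d) $\mathcal R'(1/2)=0$.*

*If they hold, $1/2$ is the unique maximizer of $\mathcal R$. If they fail, some ratio below $1/2$ has a larger reward than every ratio in $[1/2,1)$.*

Thus one first-order condition, for one reward, makes the even split globally optimal in every sense of Proposition 2.1. The two-sided slab simulated by Guo et al. is balanced and their one-sided slab is not, which agrees with their observations.

There is also a version without a prior.

**Corollary 3.1.** *Let $M$ be a mirror statistic at any fixed ratio whose law under $\mathbb P_\mu$ depends only on $\|\mu\|$. Then one even-split statistic has the same null law as $M$ and is stochastically at least as large under every $\mathbb P_\mu$.*

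For $d=1$ this covers every statistic of the form $\operatorname{sgn}(S^{(1)}S^{(2)})f(|S^{(1)}|,|S^{(2)}|)$. For such statistics, the coupling of Proposition 2.1(i) exists at every fixed configuration of effects.

### 3.2 Equivalence with the Gaussian correlation inequality

Royen's inequality states that
$$\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)\tag{5}$$
for symmetric convex sets $K_1,K_2$. For symmetric slabs it is the only geometric input to Theorem 3.1(b). The converse shows that no weaker input would do.

**Theorem 3.2.** *Statement (b), for all finitely supported symmetric slabs on $\mathbb R^{2k}$, implies (5) for all symmetric convex sets in $\mathbb R^k$.*

The proof is elementary and uses no correlation inequality. It compares splitting the observations in half with splitting the coordinates in half.

### 3.3 Linear regression

Let $\boldsymbol y^{(k)}=\boldsymbol X^{(k)}\boldsymbol\beta+\boldsymbol\epsilon^{(k)}$, $k=1,2$, with standard normal errors. Suppose that the Gram matrices of the two parts are $t\Sigma$ and $(1-t)\Sigma$, with $\Sigma$ positive definite.

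The self-contrasting statistic of Guo et al. (2026, equation (8)) is a log ratio of marginal likelihoods. It compares the data with the data obtained by reflecting $\boldsymbol y^{(2)}$ across the column space of $\boldsymbol X^{(2)}_{-j}$. Let $\mathcal R_j(t)$ be its default reward.

**Proposition 3.1.** *For every $\Sigma$ and every prior on $\boldsymbol\beta$, $\mathcal R_j$ is nonincreasing on $[1/2,1)$, and $\mathcal R_j(t)\ge\mathcal R_j(1-t)$ for $t\le1/2$. If the coefficients are i.i.d. and symmetric with finite positive variance, then $1/2$ maximizes $\mathcal R_j$ if and only if $\Sigma_{ij}=0$ for all $i\ne j$.*

For this statistic and reward, putting more than half of the data in the first part never helps. This remains true under a hierarchical prior whose hyperparameters must be learned.

## 4 The Value of Optional Stopping

Under a stopped split, $(Z,\widetilde Z)$ need not be jointly Gaussian, and the even split can be beaten. For rotation-invariant priors we can determine the order of the gain.

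**Theorem 4.1.** *Let $d\ge2$ and $\varepsilon_d=(\mathbb E_0\|Z\|)^{-2}\le\pi/(2d)$.*

*(i) For every rotation-invariant slab, the even split dominates every stopped split up to $\varepsilon_d$. In particular, on any grid of candidate ratios, the optimal stopping value of the default reward is at most $\mathcal R(1/2)+\pi_1\varepsilon_d$.*

*(ii) For $F=N(0,d^{-1/2}I_d)$ and all large $d$, there is a stopped split with two candidate ratios that the even split does not dominate up to $0.01/d$.*

The constant $\varepsilon_d$ does not depend on the signal strength, the null proportion or the number of candidate ratios.

## 5 Discussion

The even split is the split under which the mirror image $\widetilde Z$ is an independent null copy of the data. The Gaussian correlation inequality says that, for a balanced prior, no other fixed split makes the two likelihood ratios less positively dependent. Theorem 2.1 turns this into a statement about discoveries.

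The results have limits. They concern Gaussian noise and sign-flip mirrors, and do not compare data-splitting with other ways of masking the data. The dominating statistic solves a transport problem and has no closed form in general. Proposition 2.1 uses independence across features, and for correlated designs we have treated one statistic and one reward. Finally, Theorem 4.1 is informative only for large $d$, and we have not determined the value of stopping for balanced priors that are not rotation invariant.

## References

Barber, R. F. and E. J. Candès (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2055–2085.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

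Chakraborty, A., J. Lee, and E. Katsevich (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62, 441–444.

Dai, C., B. Lin, X. Xing, and J. S. Liu (2023). False discovery rate control via data splitting. *J. Amer. Statist. Assoc.* 118, 2503–2520.

Gui, Y., M. Engelman, P. Herd, K. Sicinski, D. S. Small, and Z. Ren (2026). Adaptive sample splitting for large-scale testing of composite hypotheses. arXiv:2612.44988.

Guo, Y., B. Lin, and J. S. Liu (2026). PRADAS: PRior-Assisted DAta Splitting for false discovery rate control. arXiv:2604.19517.

Jin, J., Z. T. Ke, and J. Wang (2026). Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188.

Ke, Z. T., J. S. Liu, and Y. Ma (2024). Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. *J. Mach. Learn. Res.* 25. arXiv:2010.08132.

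Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist.* 37, 1137–1153.

Nakamura, S. and H. Tsuji (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

Pitt, L. D. (1977). A Gaussian correlation inequality for symmetric convex sets. *Ann. Probab.* 5, 470–474.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 139–145.

Spector, A. and W. Fithian (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Ann. Probab.* 8, 814–827.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26, 305–321.

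Villani, C. (2009). *Optimal Transport: Old and New.* Springer.

## A Proofs

### A.1 Proof for Proposition 2.1

(i) Choose each $M_j'$ by Definition 2.1, with independent seeds. Given $S_0$, each of the vectors $M$ and $M'$ has independent coordinates. The quantile coupling gives $M'_j=M_j$ on $S_0$ and $M'_j\ge M_j$ on $S_1$. Every threshold $s$ admissible for $M$ in (1) is then admissible for $M'$, and $\{j:M_j>s\}\subseteq\{j:M'_j>s\}$.

(ii) Let $\mathcal D$ denote all first parts and seeds. Consider the three counts
$$R^+(s)=\#\{j:M_j>s\},\quad R^-(s)=\#\{j:M_j<-s\},\quad R^1(s)=\#\{j\in S_1:M_j>s\}.$$
Given $\mathcal D$, the pairs $(\mu_j,M_j)$ are independent. The symmetrization bound for half-lines therefore gives, for each count $R$,
$$\mathbb E\sup_s\big|R(s)-\mathbb E[R(s)\mid\mathcal D]\big|\le C\sqrt p.$$

Let $\hat s$ be an admissible threshold that produces $\widehat S_q(M)$, with $\hat s=\infty$ if that set is empty. Then $R^-(\hat s)\le qR^+(\hat s)$. Using a fresh seed, draw $s^*$ from the conditional law of $\hat s$ given $\mathcal D$. Since $(\mathcal D,s^*)$ and $(\mathcal D,\hat s)$ have the same law, $|\mathbb ER(s^*)-\mathbb ER(\hat s)|\le C\sqrt p$ for each count.

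Each $\operatorname{sgn}(M_j)\mathbf 1\{|M_j|>s^*\}$ is a mirror statistic of $\mathcal S$. Let $M'_j\in\{-1,0,1\}$ be a local statistic that dominates it, and let $n^\pm=\#\{j:M_j'=\pm1\}$. Then
$$\mathbb E\,\#\{j\in S_1:M_j'=1\}\ge\mathbb ER^1(\hat s)-C\sqrt p,\qquad \mathbb E(n^--qn^+)\le 2C\sqrt p.$$
By independence, $\mathbb E(1+n^--qn^+)_+\le C'\sqrt p$. At level $q+\eta$, rule (1) selects all $n^+$ positive statistics unless $\eta n^+<1+n^--qn^+$. The expected number that it fails to select is thus at most $C'\sqrt p/\eta$.

(iii) Fix $\lambda\in[1/2,1)$. By (2), any mirror statistic satisfies
$$(1-\lambda)\mathbb P(M>0)-\lambda\mathbb P(M<0)=\mathbb E_0\big[\{(1-\lambda)m(Z)-\lambda m(\widetilde Z)\}\mathbf 1\{M>0\}\big].$$
The set where the term in braces is positive is disjoint from its mirror image, so it can be taken as $\{M>0\}$. Also,
$$\sigma(|M^\star|)=\frac{m(Z)\vee m(\widetilde Z)}{m(Z)+m(\widetilde Z)}.$$
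Using (2) again,
$$\mathbb E\big(\sigma(|M^\star|)-\lambda\big)_+=\mathbb E_0\big((1-\lambda)m(Z)-\lambda m(\widetilde Z)\big)_+=\max_M\big\{(1-\lambda)\mathbb P(M>0)-\lambda\mathbb P(M<0)\big\}.\tag{A.1}$$
Passing to a scheme that dominates up to $\varepsilon$ lowers the last expression by at most $\pi_1\varepsilon$. Take $\varepsilon=0$, and write $\varphi$ as a constant plus a nonnegative mixture of the functions $(\cdot-\lambda)_+$. ∎

### A.2 Proof for Theorem 2.1

Let $\kappa$ be the null law of $M$, which is symmetric, and let $\Pi_M$ be the null law of $(U,\widetilde U,M)$. Let $\mathcal C$ be the convex, weakly compact set of laws $\Pi$ of $(u,v,x)$ with $(u,v)\sim Q'$ and $x\sim\kappa$. Define
$$\Lambda_{\theta,s}(\Pi)=\frac12\int\big[\ell_\theta(u)\mathbf 1\{x>s\}+\ell_\theta(v)\mathbf 1\{-x>s\}\big]\,d\Pi.$$
By (2), $\Lambda_{\theta,s}(\Pi_M)=\mathbb P_{F_\theta}(M>s)$. We first find $\Pi\in\mathcal C$ with
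$$\Lambda_{\theta,s}(\Pi)\ge\Lambda_{\theta,s}(\Pi_M)-\varepsilon\qquad\text{for all }\theta,s.\tag{A.2}$$

**Step 1: reduction to one transport problem.** Each $\Lambda_{\theta,s}$ is affine and continuous on $\mathcal C$. Indeed, the marginals are fixed, so approximating $\ell_\theta$ and the indicators in $L^1$ by bounded continuous functions approximates $\Lambda_{\theta,s}$ uniformly on $\mathcal C$.

By compactness, it suffices to satisfy any finite list $(\theta_i,s_i)$ of the constraints. By the separating hyperplane theorem, it then suffices to satisfy each convex combination of that list. Given weights $w_i\ge0$ with sum one, put
$$A(u,x)=\sum_iw_i\ell_{\theta_i}(u)\mathbf 1\{x>s_i\},\qquad r(u,v,x)=\frac{A(u,x)+A(v,-x)}2,\qquad\bar\ell=\sum_iw_i\ell_{\theta_i}.$$
We must show that $\max_{\mathcal C}\int r\,d\Pi\ge\int r\,d\Pi_M-\varepsilon$.

**Step 2: duality.** The points $\pm s_i$ divide the line into finitely many points and open intervals, on each of which $r(u,v,\cdot)$ is constant. Let $x_1<\dots<x_K$ represent the cells of positive $\kappa$-mass, and let $\kappa_1,\dots,\kappa_K$ be their masses. Kantorovich duality (Villani, 2009, Theorem 5.10) gives
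$$\max_{\mathcal C}\int r\,d\Pi=\inf_{b\in\mathbb R^K}\Big\{\int\Psi_b\,dQ'+\sum_kb_k\kappa_k\Big\},\qquad\Psi_b(u,v)=\max_k\{r(u,v,x_k)-b_k\}.$$
For every $b$, we also have $\int r\,d\Pi_M\le\int\Psi_b\,dQ+\sum_kb_k\kappa_k$. It remains to prove, for $\Psi=\Psi_b$, that
$$\int\Psi\,dQ-\int\Psi\,dQ'\le\varepsilon.\tag{A.3}$$

**Step 3: $\Psi$ is submodular.** Let $u<u'$ and $v<v'$. Let $k$ and $k'$ attain the maximum at $(u,v)$ and $(u',v')$, and put $x^+=x_k\vee x_{k'}$ and $x^-=x_k\wedge x_{k'}$. Increments of $A$ in its first argument are nondecreasing in its second, so
$$A(u',x^+)+A(u,x^-)\ge A(u,x_k)+A(u',x_{k'}),$$
$$A(v,-x^+)+A(v',-x^-)\ge A(v,-x_k)+A(v',-x_{k'}).$$
Using $x^+$ at $(u',v)$ and $x^-$ at $(u,v')$, we obtain
$$\nu\big((u,u']\times(v,v']\big):=\Psi(u',v)+\Psi(u,v')-\Psi(u,v)-\Psi(u',v')\ge0.$$
As $\Psi$ is continuous, this defines a measure $\nu$ with no mass on horizontal or vertical lines.

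Every increment of $\Psi(\cdot,v)$ over $(u,u']$ lies between $0$ and $\{\bar\ell(u')-\bar\ell(u)\}/2$, because this is true of each $r(\cdot,v,x_k)$. The same holds in the second argument. Hence both marginals of $\nu$ are at most $\frac12d\bar\ell$.

**Step 4: comparison.** We have
$$\Psi(u,v)=\Psi(u,0)+\Psi(0,v)-\Psi(0,0)-\nu([0,u)\times[0,v)).$$
All terms are integrable, since $\mathbb E_0\bar\ell(U)=1$. The laws $Q$ and $Q'$ have the same marginals, so Fubini's theorem and (4) give
$$\int\Psi\,dQ-\int\Psi\,dQ'\le\varepsilon\int\{\bar G(u)+\bar G(v)\}\,d\nu\le\varepsilon\int\bar G\,d\bar\ell\le\varepsilon\,\mathbb E_0\bar\ell(U)=\varepsilon.$$
This proves (A.3), and hence (A.2).

**Step 5: the statistic.** Average $\Pi$ with its image under $(u,v,x)\mapsto(v,u,-x)$. The result, still called $\Pi$, lies in $\mathcal C$ and has the same values of $\Lambda_{\theta,s}$. For $u>v$, let $H(u,v,\cdot)$ be the conditional quantile function of $x$ under $\Pi$. With a uniform seed $\xi$, define on $\mathcal S'$
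$$M'=\operatorname{sgn}(U-\widetilde U)\,H(U\vee\widetilde U,\,U\wedge\widetilde U,\,\xi),$$
and $M'=0$ on ties. This is odd in $S^{(2)}$. At a fixed ratio $(Z,\widetilde Z)$ has a density, so ties have probability zero. The null law of $(U,\widetilde U,M')$ is therefore $\Pi$. Thus $M'$ has null law $\kappa$, and (A.2) is (3). ∎

### A.3 Proof for Theorem 3.1 and Corollary 3.1

We use the following result.

**Theorem A.1 (Nakamura and Tsuji, 2025, Theorem 1.1).** *Let $K_1,K_2\subseteq\mathbb R^n$ be closed convex sets with nonempty interior and $\int_{K_i}x\,d\gamma=0$. Then (5) holds. Equality holds if and only if, for some subspace $E$, the set $K_1$ is invariant under translations by $E$ and $K_2$ under translations by $E^\perp$.*

**(a) ⇒ (b).** Let $T$ be the symmetric matrix that has the cut times as eigenvalues in the chosen basis. Under $\mathbb P_0$ we can write $Z=P\xi$ and $\widetilde Z=\widetilde P\xi$, where $\xi\sim N(0,I_{2d})$ and
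$$P=\big(T^{1/2},\,(I-T)^{1/2}\big),\qquad\widetilde P=\big(T^{1/2},\,-(I-T)^{1/2}\big).$$
The sets $K_1=\{\xi:L(P\xi)\le u\}$ and $K_2=\{\xi:L(\widetilde P\xi)\le v\}$ are closed and convex. They have barycenter zero by (a), because $\mathbb E_0[\xi\mid Z]=P^\top Z$ and $\mathbb E_0[\xi\mid\widetilde Z]=\widetilde P^\top\widetilde Z$.

Theorem A.1 gives (5), which is trivial if either set is null. Passing to complements,
$$\mathbb P_0\{L(Z)>u,\ L(\widetilde Z)>v\}\ge\mathbb P_0\{L(Z)>u\}\,\mathbb P_0\{L(Z)>v\}.\tag{A.4}$$
Under the even split, $Z$ and $\widetilde Z$ are independent, so equality holds. Apply Theorem 2.1 with $h=L$ and $\varepsilon=0$.

**(b) ⇒ (c) ⇒ (d).** The first implication is immediate. For the second, Proposition 2.1(iii) shows that $1/2$ maximizes $\mathcal R$, which is differentiable by (A.5) below.

**(d) ⇒ (a).** At ratio $t$, the null cross-covariance of $Z$ and $\widetilde Z$ is $(2t-1)I$. Let $J_k$ be the projection onto Hermite polynomials of degree $k$ in $L^2(\gamma)$, and put
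$$a_k=\int_0^\infty\|J_k\mathbf 1\{L>u\}\|^2\,du\ge0.$$
Then $\sum_{k\ge0}a_k=\mathbb E_0L(Z)=1$, and $a_0<1$ because $L$ is nonconstant. The layer-cake formula and Mehler's formula give
$$\mathbb E_0[L(Z)\wedge L(\widetilde Z)]=\sum_ka_k(2t-1)^k.$$
By (A.1) with $\lambda=1/2$,
$$\mathcal R(t)=\frac12+\frac{\pi_1}2\Big(1-\mathbb E_0[L(Z)\wedge L(\widetilde Z)]\Big)=\frac12+\frac{\pi_1}2\sum_{k\ge1}a_k\{1-(2t-1)^k\}.\tag{A.5}$$
Therefore
$$\mathcal R'(1/2)=-\pi_1a_1=-\pi_1\int_0^\infty\big\|\mathbb E_0[Z\mathbf 1\{L(Z)\le u\}]\big\|^2du.$$
The integrand is continuous, so this vanishes exactly when $F$ is balanced.

**The remaining claims.** By (A.5), $\mathcal R$ is decreasing on $[1/2,1)$. If $F$ is not balanced, then also $\mathcal R'(1/2)<0$, which gives the last claim.

Now let $F$ be balanced, $T=tI$ and $u=v>\inf L$. The convex set $K=\{L\le u\}$ has nonempty interior and is not all of $\mathbb R^d$. Choose a unit vector $e$ orthogonal to its lineality space. Equality in (A.4) would give $P^\top e\in E^\perp$ and $\widetilde P^\top e\in E$, and hence
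$$2t-1=\langle P^\top e,\widetilde P^\top e\rangle=0.$$
So the inequality is strict for $t\ne1/2$. Integrating over $u$ and using (A.5) gives $\mathcal R(t)<\mathcal R(1/2)$.

**Corollary 3.1.** Take $h(z)=\|z\|$, and let $F_\theta$ be uniform on the sphere of radius $\theta$. Its likelihood ratio is convex and radial, hence nondecreasing in $\|z\|$. Balls about the origin have barycenter zero, so (A.4) holds with $h$ in place of $L$. Theorem 2.1 gives one $M'$ for all $\theta$. The laws of both $M$ and $M'$ depend on $\mu$ only through $\|\mu\|$, so the comparison holds at every $\mu$. ∎

### A.4 Proof for Theorem 3.2

By approximation, we may assume that $K_1$ and $K_2$ are symmetric polytopes. Write
$$K=K_1\times K_2=\{z\in\mathbb R^{2k}:|\langle e_i,z\rangle|\le1,\ i=1,\dots,N\}$$
with nonzero vectors $e_i$. For $\lambda>0$, let $F$ put mass proportional to $e^{\lambda^2\|e_i\|^2/2}$ at each of $\pm\lambda e_i$. Then
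$$L(z)=C_\lambda\sum_i\cosh(\lambda\langle e_i,z\rangle)$$
for a constant $C_\lambda$. Put $b=C_\lambda e^\lambda$. As $\lambda\to\infty$, $(L/b)\wedge1\to\mathbf 1_{K^c}$ off the boundary of $K$.

Cut the subspace $\{(x,x)\}$ at time $1$ and its orthogonal complement at time $0$. If $Z=(Z_1,Z_2)$, this scheme has $\widetilde Z=(Z_2,Z_1)$.

For any scheme and any mirror statistic, (2) gives
$$\begin{aligned}\mathcal J(M)&:=2\mathbb P_F(M<0)+b\,\mathbb P_0(M=0)\\&=\mathbb E_0\big[L(Z)\mathbf 1_{M<0}+L(\widetilde Z)\mathbf 1_{M>0}+b\mathbf 1_{M=0}\big]\ \ge\ \mathbb E_0[L(Z)\wedge L(\widetilde Z)\wedge b].\end{aligned}$$
For our scheme, equality is attained by
$$M=\operatorname{sgn}\{L(Z)-L(\widetilde Z)\}\,\mathbf 1\{L(Z)\wedge L(\widetilde Z)<b\},$$
with ties broken by the sign of the first coordinate of $S^{(2)}$. A dominating even-split statistic has $\mathcal J(M')\le\mathcal J(M)$.

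Apply the lower bound to $M'$, divide by $b$, and let $\lambda\to\infty$. Bounded convergence gives
$$(1-\gamma(K))^2\le\mathbb P_0\{(Z_1,Z_2)\notin K,\ (Z_2,Z_1)\notin K\}=1-2\gamma(K)+\gamma(K_1\cap K_2)^2.$$
Since $\gamma(K)=\gamma(K_1)\gamma(K_2)$, this is (5). ∎

### A.5 Proof for Proposition 3.1

Let $V=\sum_k\boldsymbol X_{-j}^{(k)\top}\boldsymbol y^{(k)}$ and $\omega=(\Sigma^{-1})_{jj}$. In terms of the least squares estimates from the two parts, set
$$S^{(1)}=t\widehat\beta_j^{(1)}/\sqrt\omega,\qquad S^{(2)}=(1-t)\widehat\beta_j^{(2)}/\sqrt\omega,\qquad\mu=\beta_j/\sqrt\omega.$$
Given $\boldsymbol\beta$, the pair $(S^{(1)},S^{(2)})$ follows Example 2.1 with $d=1$. It is independent of $V$, whose law does not involve $t$.

The pair $(V,Z)$ is sufficient for $\boldsymbol\beta$. The reflection preserves $V$ and $\|\boldsymbol y^{(2)}\|$, and sends $Z$ to $\widetilde Z$. Given $V$, the statistic is therefore $M^\star$ for the one-dimensional prior $F_V$, the conditional law of $\mu$.

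Apply (A.5) with $\pi_1=1$ and slab $F_V$; that formula remains valid when the slab has an atom at zero. Averaging over $V$,
$$\mathcal R_j(t)=\frac12+\frac12\sum_{k\ge1}\mathbb E[a_k(V)]\{1-(2t-1)^k\}.$$
This proves the first two claims.

If $1/2$ is a maximizer, then $a_1(V)=0$ almost surely, so $F_V$ is symmetric by Example 3.2. For i.i.d. symmetric coefficients this gives
$$0=\mathbb E[\beta_jV]=\Sigma_{-j,j}\operatorname{Var}(\beta_j).$$
Conversely, if $\Sigma_{-j,j}=0$, then $V$ is independent of $\beta_j$. Then $F_V$ is symmetric, the odd coefficients vanish, and $1/2$ is a maximizer. ∎

### A.6 Proof for Theorem 4.1

Write $\widetilde Z_t=2B(t)-B(1)$. The first lemma is a stopped version of the usual Gaussian interpolation formula; see, for example, Pitt (1977).

**Lemma A.1.** *For smooth bounded $f,g$ with bounded derivatives,*
$$\mathbb E_0f(Z)g(\widetilde Z_\tau)-\mathbb E_0f(Z)g(\widetilde Z_{1/2})=2\int_0^1\mathbb E_0\Big[\big(\mathbf 1_{t<\tau}-\mathbf 1_{t<1/2}\big)\big\langle\nabla f(Z),\nabla g(\widetilde Z_t)\big\rangle\Big]dt.$$

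*Proof.* Let $\psi(t,x)=\mathbb Ef(x+N)g(x-N)$, where $N\sim N(0,(1-t)I)$. Then $\psi(t,B(t))$ is the conditional mean of $f(Z)g(\widetilde Z_t)$ given the past. Differentiation gives
$$\partial_t\psi=-\tfrac12\mathbb E[g\Delta f-2\langle\nabla f,\nabla g\rangle+f\Delta g],\qquad\tfrac12\Delta_x\psi=\tfrac12\mathbb E[g\Delta f+2\langle\nabla f,\nabla g\rangle+f\Delta g],$$
with $f$ evaluated at $x+N$ and $g$ at $x-N$. The sum is $2\mathbb E\langle\nabla f,\nabla g\rangle$. Apply Itô's formula up to $\tau$ and up to $1/2$, and subtract. ∎

**Lemma A.2.** *Let $\chi$ be the null density of $\|Z\|$ and $\bar G$ its tail. Then $\chi^2\le2\bar G$.*

*Proof.* Since $\chi(a)^2=\int_a^\infty2\chi\cdot(-\chi')$, it suffices to show $-\chi'\le1$. This is trivial below the mode $r_0=\sqrt{d-1}$.

For $r\ge r_0$, the function $V(r)=\log\{\chi(r_0)/\chi(r)\}$ satisfies $0\le V''\le2$ and $V(r_0)=V'(r_0)=0$. Hence $V\le(r-r_0)^2$ and $(V')^2\le4V$. The first bound and $\int_{r_0}^\infty\chi\le1$ give $\chi(r_0)\le2/\sqrt\pi$. The second gives
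$$-\chi'=\chi(r_0)V'e^{-V}\le\frac2{\sqrt\pi}\,\sup_{s\ge0}2\sqrt s\,e^{-s}=\sqrt{\frac8{\pi e}}<1.\qquad∎$$

**Proof of (i).** Take $f=f_0(\|\cdot\|)$ and $g=g_0(\|\cdot\|)$, where $f_0$ and $g_0$ are smooth nondecreasing approximations of $\mathbf 1_{(u,\infty)}$ and $\mathbf 1_{(v,\infty)}$, with $u,v>0$. The inner product in Lemma A.1 is $f_0'(\|Z\|)\,g_0'(\|\widetilde Z_t\|)\,w$, where $w$ is the cosine of the angle between $Z$ and $\widetilde Z_t$.

The integrand can be negative only if $t\ge1/2$ and $w<0$, or $t<1/2$ and $w>0$. The two cases are exchanged by negating $\widetilde Z$. Writing $\mathbb E^\rho$ for the null law at the fixed ratio $(1+\rho)/2$, we get
$$\mathbb E_0f(Z)g(\widetilde Z_{1/2})-\mathbb E_0f(Z)g(\widetilde Z_\tau)\le2\int_0^1\mathbb E^\rho\big[f_0'(\|Z\|)\,g_0'(\|\widetilde Z\|)\,w_-\big]\,d\rho.\tag{A.6}$$

Put $\alpha=\sqrt{1-\rho^2}$. Relative to $da\,db$ times the law of $w$ at $\rho=0$, the triple $(\|Z\|,\|\widetilde Z\|,w)$ has density
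$$\chi(a)\chi(b)\,\alpha^{-d}\exp\Big\{-\frac{\rho^2(a^2+b^2)-2\rho abw}{2\alpha^2}\Big\}=\alpha^{d-2}\chi(a/\alpha)\chi(b/\alpha)\,e^{\rho abw/\alpha^2}.$$
For $w\le0$, Lemma A.2 and the monotonicity of $\bar G$ bound this by $\alpha^{d-2}\{\bar G(a)+\bar G(b)\}$. Letting $f_0$ and $g_0$ tend to the indicators in (A.6), we obtain (4) with $h=\|\cdot\|$ and
$$\varepsilon=\mathbb E^0|w|\int_0^1(1-\rho^2)^{(d-2)/2}d\rho.$$
The cases $u=0$ or $v=0$ of (4) are trivial.

Let $m_d=\mathbb E_0\|Z\|=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$. The two factors in $\varepsilon$ equal $\sqrt{2/\pi}/m_d$ and $\sqrt{\pi/2}/m_d$, so $\varepsilon=m_d^{-2}$. Moreover, $m_d\ge\mathbb E_0\|Z\|_1/\sqrt d=\sqrt{2d/\pi}$.

For a rotation-invariant slab, $L$ is a nondecreasing function of $\|z\|$, so Theorem 2.1 applies. The statement about the reward follows from (A.1).

**Proof of (ii).** Let $v=d^{-1/2}$ and
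$$M^t=\operatorname{sgn}\langle B(t),B(1)-B(t)\rangle=\operatorname{sgn}\{L(Z)-L(\widetilde Z_t)\}.$$
By (2), every even-split statistic satisfies
$$\mathbb P_F(M'>0)\le\tfrac12\mathbb E_0[L(Z)\vee L(\widetilde Z_{1/2})]=\mathbb P_F(M^{1/2}>0).$$
It thus suffices to find $\tau$ with $\mathbb P_F(M^\tau>0)-\mathbb P_F(M^{1/2}>0)>0.01/d$.

Work under $\mathbb P_F$. At time $t$, the posterior of $\mu$ is $N(k_tB(t),k_tI)$ with $k_t=v/(1+vt)$. The conditional probability that $M^t>0$ is therefore $\Phi(Y_t)$, where
$$Y_t=c_t\|B(t)\|,\qquad c_t=\frac{v\sqrt{1-t}}{\sqrt{(1+v)(1+vt)}}.$$
In its own filtration, $B$ is a Brownian motion with added drift $k_tB(t)$. By Itô's formula, $\Phi(Y_t)$ has drift $\frac12Y_t\phi(Y_t)H_t$, where
$$H_t=\frac{d-1}{\|B(t)\|^2}-\frac1{1-t}+k_t-c_t^2.$$

Write $\|B(t)\|^2=t(1+vt)\,d\,(1+\sqrt2\,v\zeta_t)$, so that $\zeta_t$ is a standardized $\chi^2_d$ variable. Set
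$$\tau=\begin{cases}1/2,&\zeta_{1/2}>0,\\ 1/2+v/4,&\zeta_{1/2}\le0.\end{cases}$$

Fix $s\in[0,1/4]$, put $t=1/2+sv$, and let $d\to\infty$. The correlation of $\zeta_t$ and $\zeta_{1/2}$ is the squared correlation of corresponding coordinates of $B(t)$ and $B(1/2)$, which tends to one. Expanding in $v$,
$$\big(\zeta_{1/2},\,Y_t,\,H_t/v\big)\ \Rightarrow\ \big(\zeta,\ \tfrac12,\ -8s-2\sqrt2\,\zeta\big),\qquad\zeta\sim N(0,1).$$
The first two inverse moments of $\chi_d^2$ show that $H_t/v$ is bounded in $L^2$, uniformly in $s$ and $d\ge5$. The function $y\phi(y)$ is bounded. We may therefore pass to the limit:
$$\begin{aligned}d\,\big\{\mathbb P_F(M^\tau>0)-\mathbb P_F(M^{1/2}>0)\big\}&=\int_0^{1/4}\mathbb E_F\Big[\mathbf 1\{\zeta_{1/2}\le0\}\,\tfrac12Y_t\phi(Y_t)\,\frac{H_t}v\Big]ds\\&\longrightarrow\ \frac{\phi(1/2)}4\int_0^{1/4}\Big(\frac2{\sqrt\pi}-4s\Big)ds\\&=\frac{\phi(1/2)}4\Big(\frac1{2\sqrt\pi}-\frac18\Big)>0.013.\qquad∎\end{aligned}$$
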